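# The IRAS Algorithm with an Unrestricted Function Class Sorts the Data by Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Identifying Regulation with Adversarial Surrogates (IRAS) algorithm searches for a first integral of a dynamical system. It minimizes the variance of a function $g$ on noisy data, relative to its variance on an adversarially reweighted surrogate. IRAS has been analyzed for linear $g$, but is usually run with neural networks. We ask what it learns when $g$ is unrestricted. Once the function class has one spare neuron, the equilibria are exactly the sufficient statistics for distinguishing the data from the surrogate. Gradient steps over all functions never lower the variance of $g$, and small steps nearly conserve its entire histogram. For a bounded likelihood ratio and a diffusion model of noisy gradient steps, we prove a global convergence theorem: on each side of the mean of $g$, the samples become sorted by their likelihood ratio. For small noise $\varepsilon$, any time much larger than $\log^2(1/\varepsilon)$ and much smaller than $1/\varepsilon$ yields an explicit rearrangement of the initial function. The proof relates IRAS to the equations of electrophoretic separation.

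## I. INTRODUCTION

A first integral of a dynamical system is a function of the state that keeps its value along every trajectory. Learning such functions from measurements helps to find conservation laws in physics [1], [2] and regulated quantities in biology [3]. Constant functions are always conserved, so a learning algorithm needs some way of excluding them.

IRAS [3] does this by comparing the data with a surrogate, such as a time-shuffled copy of the measurements. One player seeks a function that varies less on the data than on the surrogate. An adversary then reweights the surrogate until this function has the same distribution on both.

Teichner, Meir and Margaliot [4] analyzed IRAS for linear functions, Gaussian data and a Gaussian surrogate. They gave conditions under which the first integral is an equilibrium and attracts small perturbations in certain directions. However, the form of the first integral is usually unknown, and IRAS is then run with a neural network [3], [5]. This raises a question that seems not to have been considered: *what does IRAS learn when the function class imposes no restriction?*

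Here we answer this question without any Gaussian assumption. Let $w$ be the likelihood ratio of the surrogate to the data. We show the following.

1. If the class has a spare neuron, then $g$ is an equilibrium exactly when $w$ is a function of $g$. Adding one neuron to the linear class destroys the equilibrium found in [4], throughout the parameter range in which convergence is proved there.
2. Small gradient steps over all functions nearly conserve the histogram of $g$, uniformly in the number of steps.
3. With gradient noise, the values of $g$ are redistributed among the samples until they are ordered by $w$ on each side of the mean. This holds globally and at every positive noise level.

The analysis links IRAS to isotachophoresis, in which ions separate into zones ordered by mobility [6], [7]. The likelihood ratio plays the role of the mobility.

The closest mathematical work known to us concerns dynamics that preserve marginals through a conditional expectation in the drift. Conforti, Lacker and Pal [8] proved that a projected Langevin dynamics converges, at fixed noise, to an entropic optimal transport plan. Sadr, Mohajerin Esfahani and Gorji [9] studied its noiseless version and left convergence to the optimal map open. These results do not cover our equation, in which one coordinate is frozen and the drift divides by the conditional expectation. Our proof tests a local entropy balance against a count of wrongly ordered pairs, in the spirit of Glimm's interaction functional [10]. Likelihood ratios are also familiar as optimal discriminators in adversarial learning [11], but the IRAS objective contains no classification loss.

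We write $x'$ for the transpose of $x$, and $x_+:=\max(x,0)$. Unless stated otherwise, $\mathbb P$, $\mathbb E$ and $\operatorname{var}$ refer to the data distribution, together with any independent noise. The Wasserstein distance $\mathcal W_1(X,Y)$ is the infimum of $\mathbb E|X-Y|$ over all couplings of the two distributions.

Section II recalls the algorithm. Section III states the results, which are proved in the Appendix. Section IV treats the ribosome flow model on a ring, and Section V discusses limitations and open questions.

## II. IRAS ALGORITHM

We follow the formulation in [4]. The noisy measurement $z$ has a probability density function (PDF) $f_z$, and the surrogate $\bar z$ has a PDF $f_{\bar z}$. We assume that both are positive on the same set $\Omega\subseteq\mathbb R^n$ and vanish outside it. The likelihood ratio is
$$w(z):=f_{\bar z}(z)/f_z(z),\qquad z\in\Omega .$$

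Let $\mathcal G$ be a class of non-constant functions in $L^2(f_z)$. Given the current function $g\in\mathcal G$, an iteration has two steps.

**Step 1.** Form the PDF $f_{\tilde z}:=f_{\bar z}\,\zeta(g)$, where $\zeta$ is the density of the law of $g(z)$ with respect to the law of $g(\bar z)$. Then $g(\tilde z)$ and $g(z)$ have the same distribution.

**Step 2.** Replace $g$ by a minimizer over $h\in\mathcal G$ of
$$R(h;g):=\frac{\operatorname{var}(h(z))}{\operatorname{var}(h(\tilde z))}.$$

We call $g$ an *equilibrium* if it minimizes $R(\cdot\,;g)$ over $\mathcal G$. With neural networks, Step 2 is implemented by gradient descent. For example, [5, Algorithm 1] takes one gradient step for each update of $\zeta$.

## III. MAIN RESULTS

We first express both steps in terms of $w$.

**Lemma 1.** *Let $m:=\mathbb E g$ and*
$$\xi[g]:=\frac{w}{\mathbb E[w\mid g]} .$$
*Then $f_{\tilde z}=\xi[g]f_z$, and for every bounded measurable $h$,*
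$$\frac{d}{ds}R(g+sh;g)\Big|_{s=0}=-\frac{2}{\operatorname{var}(g)}\,\mathbb E\big[(g-m)(\xi[g]-1)h\big].\tag{1}$$

A *neuron* is a function $h(z)=\tanh(\alpha'z+\beta)$. We say that $\mathcal G$ has a *spare neuron* at $g$ if, for every neuron $h$, it contains $g+sh$ for all sufficiently small $|s|$.

**Theorem 1.** *Suppose that $\mathcal G$ has a spare neuron at $g$, and that $\mathbb P(g=m)=0$. The following are equivalent:*

*(a) $g$ is an equilibrium;*

*(b) the derivative (1) vanishes for every neuron $h$;*

*(c) $w$ is almost surely a function of $g$.*

By the factorization criterion, (c) says that $g$ is a sufficient statistic for the pair $\{f_z,f_{\bar z}\}$.

**Remark 1.** Suppose that $f_z$ is an invariant density of a flow on $\Omega$. If an equilibrium as in Theorem 1 is a first integral, then so is $w$, and hence $f_{\bar z}=wf_z$ is invariant too. Conversely, the ratio of two invariant densities is a first integral, as in Jacobi's theory of the last multiplier. Thus, a rich class requires much more of the surrogate than a condition on its support.

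Every injective function of $w$ is a sufficient statistic, and there are many others. To see which one is selected, we turn to the dynamics.

### A. The model

From now on the function class is unrestricted. Step 2 then usually has no minimizer. Indeed, $\operatorname{var}(h(\tilde z))\le\mathbb E[\xi\,(h-\mathbb Eh)^2]$, so $R\ge1/\operatorname{ess\,sup}\xi$. This bound is approached by functions that have mean zero under $f_{\tilde z}$ and are supported where $\xi$ is nearly maximal. It can be attained only if $\xi$ takes its maximal value with positive probability.

We therefore use gradient steps in $L^2(f_z)$. By (1), a step with learning rate $\tau\operatorname{var}(g^i)/2$ is
$$g^{i+1}=g^i+\tau\,(g^i-\mathbb Eg^i)\,(\xi[g^i]-1),\qquad \tau\in(0,1].\tag{2}$$

In practice, the weights $\xi$ are estimated and then applied by resampling. We model the resulting errors by white noise, independent for each sample. In the time variable $t=i\tau$, this gives
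$$dg_t=(g_t-m)\left[\Big(\frac{w(z)}{\mathbb E[w(z)\mid g_t]}-1\Big)dt+\sqrt{2\varepsilon}\,dB_t\right].\tag{3}$$
Here $\varepsilon>0$, $m:=\mathbb Eg_0$, and $B$ is a Brownian motion independent of $z$. The random variable $g_t$ is the value assigned at time $t$ to the sample $z$.

For (2) and (3), we assume that
$$0<a\le w\le b<\infty\quad\text{on }\Omega.\tag{4}$$
This holds whenever two positive continuous PDFs are restricted to a compact set. The initial function $g^0=g_0$ is any element of $L^2(f_z)$ with $\mathbb P(g_0=m)=0$. We call the sets
$$\Omega_\pm:=\{z\in\Omega:\pm(g_0(z)-m)>0\}$$
the two *sides*.

### B. Analysis

Our first result concerns the iteration without noise. Let $f^i_{\tilde z}$ be the reweighted surrogate associated with $g^i$.

**Proposition 2.** *The iteration (2) has the following properties.*

*(a) The mean $m$, the sign of $g^i-m$ and the number $\mathbb E|g^i-m|$ do not depend on $i$. The sequence $\operatorname{var}(g^i)$ is non-decreasing.*

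*(b) For every $i$,*
$$\mathcal W_1(g^i,g^0)\le\sqrt{2\tau b/a}\;\mathbb E|g^0-m| .$$

*(c) If $\log|g^0-m|$ is integrable, then $\sum_{i\ge0}\|f^i_{\tilde z}-f_z\|_{L^1}^2<\infty$.*

Thus, the reweighted surrogate becomes indistinguishable from the data, although the variance of $g$ never decreases. As $\tau\to0$, the whole histogram of $g$ becomes a conserved quantity of the algorithm.

With noise, the histogram evolves exactly as if the gradient were absent.

**Lemma 2.** *Equation (3) has a solution, and it is unique in law. The sign of $g_t-m$ is constant in time, and $g_t-m$ has the same distribution as*
$$(g_0-m)\exp(\sqrt{2\varepsilon}B_t-\varepsilon t).$$
*In particular, $\mathbb Eg_t=m$ and $\operatorname{var}(g_t)=e^{2\varepsilon t}\operatorname{var}(g_0)$.*

The gradient therefore only affects which sample receives which value. To describe this assignment, let $(\hat w,\hat g_t)$ be an independent copy of $(w,g_t)$, and define the *disorder*
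$$\delta(t):=\mathbb E\left[(w-\hat w)_+\,\mathbf 1\Big\{0<\frac{g_t-m}{\hat g_t-m}<1\Big\}\right].$$
This is a weighted count of pairs on the same side in which the sample with the larger likelihood ratio is closer to $m$.

For a random variable $X$, let $F^X_\pm$ be its distribution function given $z\in\Omega_\pm$. Its *rank* is $\operatorname{rk}(X):=F^X_\pm(X)$ on $\Omega_\pm$. We can now state the main result.

**Theorem 3.** *For every $\varepsilon>0$ and every initial function as above, the solution of (3) satisfies*
$$\lim_{t\to\infty}\delta(t)=0 .$$
*If the distribution of $w$ has no atoms, then $\operatorname{rk}(|g_t-m|)\to\operatorname{rk}(w)$ in probability.*

For small noise, sorting is completed long before the histogram changes. Let $G_\pm$ be the distribution function of $|g_0-m|$ given $z\in\Omega_\pm$, and define
$$g^*:=m\pm G_\pm^{-1}(\operatorname{rk}(w))\quad\text{on }\Omega_\pm .$$
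If $w$ has no atoms, then $g^*$ is a deterministic function of $z$ with the same histogram and the same sides as $g_0$. On each side, $|g^*-m|$ is a non-decreasing function of $w$.

**Theorem 4.** *Suppose that $w$ has no atoms. Suppose also that on each side $|g_0-m|$ has a PDF that is positive and $C^2$ on an open interval, and zero outside it. Let $\varepsilon\to0$, and let $t=t(\varepsilon)$ satisfy*
$$t/\log^2(1/\varepsilon)\to\infty,\qquad \varepsilon t\to0 .$$
*Then $\mathbb E(g_t-g^*)^2\to0$.*

Noise cannot be omitted, since every sufficient statistic is a fixed point of (2). The next result shows that a logarithmic waiting time is also needed in general.

**Proposition 5.** *Suppose that $w=\Gamma_\pm(\log|g_0-m|)$ on $\Omega_\pm$, where $\Gamma_\pm:\mathbb R\to\mathbb R$ are Lipschitz. There is $c>0$ such that $g_t-g_0\to0$ in probability as $\varepsilon\to0$, whenever $t\le c\log(1/\varepsilon)$.*

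This applies, for example, to the reversely sorted function $g_0=\pm k_\pm/w$ on two complementary sets, with $k_\pm>0$ chosen so that $m=0$.

**Example 1.** In the model of [4], the data have independent centered Gaussian coordinates $c_1,\dots,c_n$ in an orthonormal basis, with variances $\sigma^2,1,\dots,1$ and $n\ge2$. The first integral is $c_1$. The surrogate is centered Gaussian with covariance $\bar\sigma^2I_n$. Hence
$$2\log w=\text{const}+(\sigma^{-2}-\bar\sigma^{-2})\,c_1^2-(\bar\sigma^{-2}-1)\sum_{i\ge2}c_i^2 .\tag{5}$$

The convergence results in [4] require $\sigma<\bar\sigma<1$. Now enlarge the linear class to the functions $\theta'z+s\tanh(\alpha'z+\beta)$. By Theorem 1, $c_1$ is an equilibrium if and only if $\bar\sigma=1$.

If both PDFs are restricted to a ball centered at the origin, then (4) holds and (5) is unchanged. Theorem 4 then applies to every nonzero linear initial function. For $\sigma<\bar\sigma<1$, the level sets of $g^*$ on each side are the hyperboloids defined by (5). This is so even if the algorithm starts at the true first integral.

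## IV. AN APPLICATION

The ribosome flow model on a ring [12] describes the ribosome densities $x_1,\dots,x_n$, $n\ge2$, along a circular mRNA molecule:
$$\dot x_i=\lambda_{i-1}x_{i-1}(1-x_i)-\lambda_ix_i(1-x_{i+1}),$$
with indices taken modulo $n$. The total density $1_n'x$ is conserved, where $1_n$ is the vector of ones. In [4], it was recovered numerically using linear functions and a Gaussian surrogate.

Let $x^1,\dots,x^N$ be points on one trajectory, not all equal. Choosing one at random and adding measurement noise gives
$$f_z(z)=\frac1N\sum_{k=1}^N\mathcal N_n(z\mid x^k,\sigma^2I_n),\tag{6}$$
where $\mathcal N_n$ is the Gaussian PDF. Shuffling each coordinate separately in time, as in [3], gives the product of the marginals of (6). The next result covers both kinds of surrogate.

**Proposition 6.** *Let $f_z$ be given by (6), with $\sigma>0$. Let $f_{\bar z}$ be any Gaussian PDF, or any product of $n$ smooth positive one-dimensional PDFs. If $\mathcal G$ has a spare neuron at $g(z)=1_n'z$, then $g$ is not an equilibrium. Moreover, adding some neuron decreases $R(\cdot\,;g)$ to first order.*

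With these surrogates, exact recovery of the total density thus depends on restricting the function class.

## V. DISCUSSION

We showed that, with no restriction on $g$, gradient IRAS learns to rank the samples by the likelihood ratio of the surrogate to the data. The histogram of $g$ and its two sides are inherited from the initialization, up to the effect of noise.

This suggests choosing the surrogate so that the likelihood ratio measures the distance to the invariant set. In Example 1, let the surrogate be the data plus independent Gaussian noise with covariance $\sigma^2I_n$. Then
$$2\log w=\text{const}+\frac{c_1^2}{2\sigma^2}+\frac{\sigma^2}{1+\sigma^2}\sum_{i\ge2}c_i^2 ,$$
and for small $\sigma$ typical samples are ranked by $|c_1|$, as desired. Constructing this surrogate does not require knowing the first integral.

Theorem 1 is independent of the training method and does not use (4). The dynamical results assume (4) and gradients in $L^2(f_z)$, whereas gradient descent on network weights uses a different metric. We also took (3) as a model, and did not derive it from a finite-sample algorithm. Removing these restrictions, and closing the gap between the times $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$, remain open.

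## APPENDIX: PROOFS

We use Pinsker's inequality $\|f_1-f_2\|_{L^1}^2\le2\int f_1\log(f_1/f_2)$ for probability densities, and two standard facts on parabolic equations.

**(F1)** For a bounded measurable drift $v$, the equation $dX=v(t,X)dt+\sqrt{2\varepsilon}\,dB$ has a weak solution that is unique in law, by Girsanov's theorem. Its transition density over a time lag $s>0$ is positive, and is bounded by a constant depending only on $s$, $\varepsilon$ and $\sup|v|$ [13].

**(F2)** If $\rho_t-\varepsilon\rho_{uu}=h_u$, with $\rho$ and $h$ locally bounded, then $\rho$ is locally Hölder continuous. If $h$ is locally in the parabolic Hölder space $C^{k+\alpha}$, with $k\ge0$ and $0<\alpha<1$, then $\rho$ is locally in $C^{k+1+\alpha}$. Both statements hold with interior estimates [14].

***Proof of Lemma 1.*** For a Borel set $A$, the probability that $g(\bar z)\in A$ is
$$\mathbb E[w\mathbf 1_A(g)]=\mathbb E\big[\mathbb E[w\mid g]\,\mathbf 1_A(g)\big].$$
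Thus $\zeta(g)=1/\mathbb E[w\mid g]$, and $f_{\tilde z}=\xi f_z$. The function $g$ has the same mean and variance under $f_z$ and $f_{\tilde z}$. Its covariances with $h$ under these PDFs are $\mathbb E[(g-m)h]$ and $\mathbb E[\xi(g-m)h]$. The quotient rule gives (1). ∎

***Proof of Thm. 1.*** Clearly (a) implies (b). If (c) holds, then $f_{\tilde z}=f_z$, so $R(\cdot\,;g)\equiv1$ and (a) holds.

Assume (b). We use Cybenko's argument [15]. The finite signed measure
$$d\nu:=(g-m)(\xi-1)f_z\,dz$$
has total mass zero and annihilates every neuron. Letting $s\to\infty$ in $\tanh(s(\alpha'z+\beta))$ shows that $\nu$ vanishes on every half-space. Every one-dimensional projection of $\nu$ is thus zero. Hence its Fourier transform vanishes, and $\nu=0$. Since $g\ne m$ almost surely, $\xi=1$, that is, $w=\mathbb E[w\mid g]$. ∎

***Proof of Prop. 2.*** We may assume that $m=0$. Put $\xi_i:=\xi[g^i]$, $\bar w_i:=\mathbb E[w\mid g^i]$ and $\gamma_i:=1-\tau+\tau\xi_i$. Then $a/b\le\gamma_i\le b/a$ and $\mathbb E[\gamma_i\mid g^i]=1$. By induction, $\mathbb Eg^i=0$ and $g^{i+1}=\gamma_ig^i$. Together with Jensen's inequality, this gives (a).

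Let $y_i:=|g^i|$ and $A:=\mathbb Ey_0$. Since $w=\bar w_i\xi_i$,
$$\mathbb E[wy_{i+1}]-\mathbb E[wy_i]=\tau\,\mathbb E[y_i\bar w_i(\xi_i-1)^2]\ge\frac a\tau\,\mathbb E[y_i(\gamma_i-1)^2].$$
As $0\le\mathbb E[wy_i]\le bA$, it follows that $\sum_i\mathbb E[y_i(\gamma_i-1)^2]\le\tau bA/a$. The numbers $H_i:=\mathbb E[y_i\log y_i]$ satisfy
$$H_{i+1}-H_i=\mathbb E[y_i\gamma_i\log\gamma_i]\le\mathbb E[y_i\gamma_i(\gamma_i-1)]=\mathbb E[y_i(\gamma_i-1)^2].$$
Hence $H_i-H_0\le\tau bA/a$.

Construct a Markov chain $(X_i)$ such that $(X_i,X_{i+1})$ has the law of $(g^i,g^{i+1})$ for each $i$. Its sign is constant, and $|X_i|$ is a martingale. Therefore
$$\mathbb E\left[\frac{|X_i|}{A}\log\frac{|X_i|}{|X_0|}\right]=\frac{H_i-H_0}{A}\le\frac{\tau b}{a}.$$
Pinsker's inequality for the densities $|X_i|/A$ and $|X_0|/A$ gives $\mathbb E|X_i-X_0|\le A\sqrt{2\tau b/a}$. This proves (b).

By concavity, $\log\gamma_i\ge\tau\log\xi_i$. Also, $\mathbb E[\xi_i\log\xi_i\mid g^i]\ge0$. Thus
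$$\mathbb E[w\log y_{i+1}]-\mathbb E[w\log y_i]\ge\tau a\,\mathbb E[\xi_i\log\xi_i]\ge\frac{\tau a}{2}\|f^i_{\tilde z}-f_z\|_{L^1}^2 .$$
Summing and using $\mathbb E[w\log y_i]\le\mathbb E[wy_i]\le bA$ proves (c). ∎

***Proof of Lemma 2.*** For any solution, $g_t-m$ equals $g_0-m$ times a positive stochastic exponential, so its sign is constant. Let
$$U_t:=\log|g_t-m|+\varepsilon t,\qquad W:=w(z).$$
Conditioning on $g_t$ amounts to conditioning on the side and on $U_t$. We may therefore treat each side separately, and we condition all probabilities on one side. By Itô's formula, (3) is equivalent to
$$dU_t=v(t,U_t,W)\,dt+\sqrt{2\varepsilon}\,dB_t,\tag{7}$$
where
$$v(t,u,\omega):=\frac{\omega}{\bar w(t,u)}-1,\qquad \bar w(t,u):=\mathbb E[W\mid U_t=u].$$
Note that $|v|\le b/a$.

Let $\mu$ be the law of $W$, and write $\langle\cdot\rangle$ for integration in $\omega$ against $\mu$. Let $\nu_\omega$ be the law of $U_0$ given $W=\omega$, and let $K_t$ be the centered Gaussian PDF with variance $2\varepsilon t$. By (F1) and Itô's formula, the density $\rho(t,u,\omega)$ of $U_t$ given $W=\omega$ must satisfy
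$$\rho(t)=K_t*\nu_\omega-\int_0^t\partial_uK_{t-s}*(v\rho)(s)\,ds .\tag{8}$$

For an arbitrary $\rho\in L^1(\mu)$, set $\bar w[\rho]:=\langle\omega|\rho|\rangle/\langle|\rho|\rangle$, with $\bar w[0]:=a$. Then
$$\big|\bar w[\rho_1]-\bar w[\rho_2]\big|\,\langle|\rho_1|\rangle\le2b\,\langle|\rho_1-\rho_2|\rangle .$$
It follows that $\rho\mapsto(\omega/\bar w[\rho]-1)\rho$ is globally Lipschitz on $L^1(\mu)$. Also, $\|\partial_uK_t\|_{L^1}\le(\varepsilon t)^{-1/2}$. For large $\lambda$, the right side of (8) is therefore a contraction in the norm $\sup_{t>0}e^{-\lambda t}\|\rho(t)\|_{L^1(du\,d\mu)}$. Thus (8) has a unique solution.

Freeze the corresponding drift $v$, and solve (7) using (F1). The resulting conditional densities solve the linear equation (8) with this $v$. By the same contraction estimate, they equal $\rho$. This proves existence and uniqueness in law.

Let $p:=\langle\rho\rangle$ be the density of $U_t$. The definition of $\bar w$ gives $\langle v\rho\rangle=0$, so (8) yields
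$$p(t,\cdot)=K_t*\operatorname{law}(U_0).\tag{9}$$
The remaining claims follow. ∎

We record three further properties of (7).

First, $\rho$ is positive and smooth in $(t,u)$ for $t>0$, and
$$\rho_t+(v\rho)_u=\varepsilon\rho_{uu}.\tag{10}$$
Indeed, (F1) bounds $\rho$ locally, uniformly in $\omega$. Since $p$ is smooth and positive, $\bar w=\langle\omega\rho\rangle/p$ and $v$ inherit every such uniform Hölder bound on $\rho$. Repeated use of (F2) then bounds all derivatives of $\rho$ locally, uniformly in $\omega$. Where $p$ is constant, (10) is Kohlrausch's system for isotachophoresis with diffusion, written in a moving frame.

Second, $\rho_u^2/\rho$ is locally bounded, uniformly in $\omega$. This follows from Taylor's formula, because $\rho\ge0$ and $\rho,\rho_{uu}$ have such bounds. These bounds justify integrating over $\omega$ in the weak identity (14) below.

Third,
$$\rho(t,u,\omega)\le C_0/\varepsilon\qquad\text{for }t\ge\varepsilon .\tag{11}$$
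Here and below, $C_0$ denotes constants that depend only on $a$ and $b$. To obtain (11), apply (F1) over unit time to $U_{t-\varepsilon+\varepsilon s}/\varepsilon$. This process has drift bounded by $b/a$ and noise $\sqrt2\,dB_s$.

Theorems 3 and 4 both follow from the next lemma. For a solution of (7) and an independent copy $(\hat W,\hat U_t)$, define
$$d(t):=\mathbb E\big[(W-\hat W)_+\mathbf 1\{U_t<\hat U_t\}\big].$$

**Lemma 3.** *Let $\pi$ be a PDF that is positive and $C^2$ on an open interval $J$, and zero outside it. Consider a sequence of solutions of (7), with $a\le W\le b$, noise levels $\varepsilon$ and times $T$ such that*
$$\varepsilon\to0,\qquad T/\Lambda^2\to\infty,\qquad\varepsilon T\to0,\qquad\text{where }\Lambda:=\log(1/\varepsilon).$$
*Suppose that $p(t,\cdot)\to\pi$ in $C^2$ on compact subsets of $J$, uniformly for $t\in[1,T]$. Then $d(T)\to0$.*

***Proof.*** Fix $\eta>0$, and choose $[u_-,u_+]\subset J$ with $\pi$-mass greater than $1-\eta$. Far enough along the sequence,
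$$\mathbb P(U_t\notin[u_-,u_+])\le\eta\qquad\text{for all }t\in[1,T].\tag{12}$$
Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[u_-,u_+]$, is supported in a compact interval $J_1\subset J$, and satisfies $\int|\chi_u|\,du=2$. Choose a smooth $\chi_1\ge0$ that equals one on $J_1$ and is supported in a compact interval $J_2\subset J$.

Constants in $O(\cdot)$ may depend on $a$, $b$, $\pi$ and the test functions, but are uniform along the sequence. On $[1,T]\times J_2$, the functions $p$, $1/p$, $p_u$ and $p_{uu}$ are $O(1)$. Double integrals in $(t,u)$ are taken over $t\in[1,T]$.

Define
$$V:=\langle v^2\rho\rangle,\quad I:=\langle\rho_u^2/\rho\rangle,\quad S:=\langle\rho\log\rho\rangle,\quad j:=\langle v\rho\log\rho\rangle .$$
By (11), $\langle\rho(1+|\log\rho|)^2\rangle=O(\Lambda^2)$ on $[1,T]\times J_2$. On this set, the Cauchy–Schwarz inequality gives
$$S=O(\Lambda),\qquad j=O(\Lambda\sqrt V),\qquad S_u=O(\Lambda\sqrt I).\tag{13}$$

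Multiplying (10) by $1+\log\rho$ gives
$$(\rho\log\rho)_t+(v\rho\log\rho)_u=-v_u\rho+\varepsilon(\rho\log\rho)_{uu}-\varepsilon\rho_u^2/\rho .$$
Moreover, $-\langle v_u\rho\rangle=p\,(\log\bar w)_u$. Hence every $C^1$ function $\varphi(t,u)$ that vanishes for $u\notin J_2$ satisfies
$$\begin{aligned}\varepsilon\iint\varphi I-\iint\varphi p\,(\log\bar w)_u={}&-\Big[\int\varphi S\,du\Big]_{t=1}^{t=T}\\&+\iint(\varphi_tS+\varphi_uj-\varepsilon\varphi_uS_u).\end{aligned}\tag{14}$$

*Step 1: a bound on the drift.* Let $\psi(u)$ be smooth, with $\psi$, $\psi_u$ and $\psi_{uu}$ bounded. Since $\omega=\bar w(1+v)$ and $\langle v\rho\rangle=0$, we have $\langle\omega v\rho\rangle=\bar wV$. Itô's formula yields
$$\frac d{dt}\mathbb E[W\psi(U_t)]=\int\psi_u\,\bar wV\,du+\varepsilon\,\mathbb E[W\psi_{uu}(U_t)].\tag{15}$$
This is the counterpart of the cost descent in [9]. Take $\psi=\arctan$ and integrate in time. Since $\varepsilon T\to0$,
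$$\iint_{J_2}V=O(1),\qquad\text{so}\qquad\iint_{J_2}\sqrt V=O(\sqrt T).\tag{16}$$

*Step 2: a bound on $I$.* Take $\varphi=\chi_1$ in (14). Integrate by parts to remove the derivatives from $\log\bar w$ and $S$. Since $\log\bar w$ is bounded, (13) and (16) give
$$\varepsilon\iint\chi_1I=O(T+\Lambda+\Lambda\sqrt T+\varepsilon T\Lambda)=O(T).$$
Therefore
$$\iint_{J_1}\sqrt I=O(T/\sqrt\varepsilon).\tag{17}$$

*Step 3: testing against the wrongly ordered pairs.* Let
$$D(t,u):=\mathbb E\big[(W-\hat W)_+\mathbf 1\{U_t<u<\hat U_t\}\big].$$
In terms of $M(t,u,\omega):=\int_{-\infty}^u\rho(t,y,\omega)\,dy$,
$$D=\int\!\!\int(\omega-\hat\omega)_+\,M(t,u,\omega)\,\big(1-M(t,u,\hat\omega)\big)\,d\mu(\omega)\,d\mu(\hat\omega).$$
We have $M_u=\rho$, and integrating (8) in $u$ gives $M_t=-v\rho+\varepsilon\rho_u$. Consequently,
$$0\le D\le b,\qquad|D_u|\le2bp,\qquad|D_t|\le2b\sqrt p\,(\sqrt V+\varepsilon\sqrt I).\tag{18}$$

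Take $\varphi:=\chi D/p\ge0$. By (18) and $p_t=\varepsilon p_{uu}$,
$$\varphi=O(1),\qquad\varphi_u=O(1),\qquad\varphi_t=O(\sqrt V+\varepsilon\sqrt I+\varepsilon).$$
In (14), discard the non-negative term $\varepsilon\iint\varphi I$, and integrate the other term on the left by parts. Using (13), (16) and (17), we obtain
$$\iint(\chi D)_u\log\bar w\le O\big(\Lambda(1+\sqrt T+\sqrt\varepsilon\,T)\big)=o(T).\tag{19}$$

*Step 4: the left side of (19) controls $d$.* By (12), $D\le b\eta$ wherever $\chi_u\ne0$. By (12) and (18), $\int(1-\chi)|D_u|\,du\le2b\eta$. Thus, at each time,
$$\int(\chi D)_u\log\bar w\,du\ge\int D_u\log\bar w\,du-C_0\eta .$$
The derivative of the indicator of an interval is a unit mass at its left endpoint minus a unit mass at its right endpoint. Hence
$$\int D_u\log\bar w\,du=\mathbb E\left[(W-\hat W)_+\mathbf 1\{U_t<\hat U_t\}\log\frac{\bar w(t,U_t)}{\bar w(t,\hat U_t)}\right].$$

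We have $|\log W-\log\bar w(t,U_t)|\le(b/a)|v(t,U_t,W)|$, and by (12),
$$\mathbb E|v(t,U_t,W)|\le\int_{J_1}\sqrt{pV}\,du+C_0\eta .$$
We may therefore replace the logarithm by $\log(W/\hat W)$, at a cost of at most $C_0$ times the last bound. Furthermore, $(W-\hat W)_+\log(W/\hat W)\ge(W-\hat W)_+^2/b$. Jensen's inequality now gives
$$\int(\chi D)_u\log\bar w\,du\ge\frac{d(t)^2}{b}-C_0\int_{J_1}\sqrt{pV}\,du-C_0\eta .$$
Integrating in time and using (16) and (19),
$$\limsup\frac1T\int_1^Td(t)^2\,dt\le C_0\eta .$$
Since $\eta$ is arbitrary, this time average tends to zero. In particular, there are times $t_*\in[1,T]$ with $d(t_*)\to0$.

*Step 5: from $t_*$ to $T$.* Let $F_t$ be the distribution function of $U_t$. The identity $(W-\hat W)_+=\max(W,\hat W)-\hat W$ and symmetry give
$$d(t)=\tfrac12\mathbb E\max(W,\hat W)-\mathbb E[WF_t(U_t)].$$
By the hypothesis on $p$, $F_t$ tends to the distribution function $F$ of $\pi$, uniformly in $u$ and in $t\in[1,T]$. Mollify $F$ to obtain a non-decreasing $\psi$ with bounded derivatives and $\sup|\psi-F|\le\eta$. Then (15) gives
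$$\begin{aligned}d(T)-d(t_*)&\le\mathbb E[W\psi(U_{t_*})]-\mathbb E[W\psi(U_T)]+2b\eta+o(1)\\&\le b\,\varepsilon T\sup|\psi_{uu}|+2b\eta+o(1).\end{aligned}$$
Since $\varepsilon T\to0$ and $\eta$ is arbitrary, $d(T)\to0$. ∎

***Proof of Thm. 3.*** Fix one side and a sequence $t_k\to\infty$. Put $\ell:=\sqrt{t_k}$ and $T:=\sqrt\ell$. For large $k$, define
$$U^k_s:=U_{t_k-\ell T+\ell s}/\ell,\qquad s\in[0,T].$$
This process solves (7) with noise level $\varepsilon/\ell$. We have $T/\log^2(\ell/\varepsilon)\to\infty$ and $T\varepsilon/\ell\to0$.

By (9), $U^k_s$ is distributed as $U_0/\ell$ plus an independent centered Gaussian, whose variance tends to $2\varepsilon$ uniformly in $s\in[0,T]$. Its density therefore converges in $C^2$, uniformly in $s$, to the centered Gaussian PDF with variance $2\varepsilon$. Lemma 3 applies with $J=\mathbb R$. Rescaling preserves order, so $d(t_k)\to0$.

The disorder $\delta$ is the sum of the quantities $d$ for the two sides, with weights $\mathbb P(\Omega_\pm)^2$. Hence $\delta(t)\to0$.

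Now suppose that $W$ has no atoms, and let $F^W$ be its distribution function. For every $\eta>0$,
$$\begin{aligned}\mathbb E|F_t(U_t)-F^W(W)|&\le\mathbb E\big|\mathbf 1\{\hat U_t<U_t\}-\mathbf 1\{\hat W<W\}\big|\\&=2\,\mathbb P(W>\hat W,\ U_t<\hat U_t)\\&\le2d(t)/\eta+2\,\mathbb P(0<W-\hat W\le\eta).\end{aligned}\tag{20}$$
Letting $t\to\infty$ and then $\eta\to0$ proves convergence of the ranks. ∎

***Proof of Thm. 4.*** On each side, the density $\pi$ of $U_0$ is positive and $C^2$ on an open interval $J$, and zero outside it. By (9) and $\varepsilon t\to0$, we have $p(s,\cdot)\to\pi$ in $C^2$ on compact subsets of $J$, uniformly for $s\in[1,t]$. Lemma 3 with $T=t$ gives $d(t)\to0$.

Since $F_t\to F_0$ uniformly, (20) shows that $F_0(U_t)-F^W(W)\to0$ in probability. The inverse of $F_0$ is continuous on $(0,1)$, and $\mathbb P(U_t\in J)\to1$. Hence $U_t-F_0^{-1}(F^W(W))\to0$ in probability. As $|g_t-m|=e^{U_t-\varepsilon t}$, we get $g_t-g^*\to0$ in probability.

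Finally, Lemma 2 gives
$$\mathbb E(g_t-m)^2=e^{2\varepsilon t}\operatorname{var}(g_0)\to\mathbb E(g^*-m)^2 .$$
Convergence in probability and convergence of the second moments imply convergence in mean square. ∎

***Proof of Prop. 5.*** Let $L$ be a Lipschitz constant for both $\Gamma_\pm$. Work on one side, where $W=\Gamma(U_0)$, and let $e(t):=\mathbb E(U_t-U_0)^2$. Conditional expectation minimizes the mean square error, so
$$\mathbb E\,v(t,U_t,W)^2\le a^{-2}\,\mathbb E(W-\Gamma(U_t))^2\le a^{-2}L^2e(t).$$
Itô's formula gives $\dot e\le\kappa e+2\varepsilon$, with $\kappa:=1+a^{-2}L^2$. Thus $e(t)\le2\varepsilon\exp(\kappa t)$. For $t\le\log(1/\varepsilon)/(2\kappa)$, both $e(t)$ and $\varepsilon t$ tend to zero, and the claim follows. ∎

***Proof of Prop. 6.*** Let $s:=1_n'z$, and let $y$ be the orthogonal projection of $z$ onto $1_n^\perp$. The points $x^k$ have the same total density, so $f_z=A(s)Q(y)$. Here $A$ is Gaussian up to normalization, and $Q$ is the density of the sum of a Gaussian vector and an independent vector $Y$ that is bounded and non-constant. In particular, $s$ has no atoms, and Theorem 1 applies.

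Suppose that $w$ is almost surely a function of $s$. By continuity this holds everywhere, so $f_{\bar z}=\bar A(s)Q(y)$ with $\bar A$ smooth and positive.

If $f_{\bar z}=\prod_if_i(z_i)$, take logarithms, differentiate in the direction $1_n$, and then differentiate with respect to $z_i$. This gives
$$\frac{d^2}{dz_i^2}\log f_i(z_i)=n\,\frac{d^2}{ds^2}\log\bar A(s).$$
Since $n\ge2$, the variables $z_i$ and $s$ can be varied independently. Both sides are therefore constant, and every $f_i$ is Gaussian.

Thus $f_{\bar z}$ is Gaussian in both cases, and so is its marginal $Q$. Dividing characteristic functions shows that the characteristic function of $Y$ is the exponential of a polynomial of degree at most two. Hence $Y$ is Gaussian, possibly degenerate. This is impossible for a bounded non-constant vector.

Condition (c) of Theorem 1 therefore fails, and so do (a) and (b). ∎
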